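# A dichotomy for answering class queries modulo Horn ontologies with paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries modulo RDF Schema can be answered without computing a closure, by rewriting them into path queries. We determine how far this method extends to fixed positive Horn-SHI ontologies. Their axioms may use conjunction, existential restrictions, and inverse and transitive properties. A class query modulo such an ontology either can be rewritten into one nested regular expression of nSPARQL, or is P-complete in data complexity under logspace Turing reductions. It is decidable which case applies, and the rewriting can be computed. Without any complexity assumption, a rewriting into nSPARQL exists exactly when a rewriting into linear Datalog does. The proof rests on a theorem about finite structures: tree duality and bounded pathwidth duality together imply that trees of bounded pathwidth suffice as obstructions. We also decide, for the same queries, whether a rewriting into unions of conjunctive two-way regular path queries exists.

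**Keywords:** RDF, OWL, SPARQL, nSPARQL, query rewriting, nested regular expression, linear Datalog, tree duality.

## 1 Introduction

RDF data is usually published together with a schema or an ontology, whose consequences should be reflected in query answers. One can add these consequences to the graph, or rewrite the query so that it finds them in the original graph. Only the second option is available to a client of a read-only endpoint.

For RDF Schema, paths make such a rewriting possible. This was shown for nSPARQL by Pérez, Arenas and Gutierrez [21], and for PSPARQL and CPSPARQL by Alkhateeb and Euzenat [1]. The latter report compares these languages and ends by proposing to extend the method to fragments of OWL. Two questions follow. For which ontologies can queries be rewritten into paths? Does a richer path language cover more ontologies?

The known rewritings into paths rely on sufficient conditions. They restrict conjunction, inverse properties, or the way these interact with recursion [2, 7, 12, 17]. An exact classification exists for the description logic EL [18]. That logic has no inverse properties, and the target language of the classification is linear Datalog.

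We answer both questions for positive Horn-SHI, a language without ⊥ in which these features combine freely. The ontology is fixed, and the graph contains the instance data. We show that:

- a class query has an nSPARQL rewriting if and only if it has a linear Datalog rewriting, and it is P-complete otherwise (Section 4.1);
- this alternative is decidable and the rewriting is computable (Section 4.1);
- if all classes of an ontology are rewritable, so is every SPARQL graph pattern with constant classes and properties (Section 4.2);
- it is decidable whether a class query can be rewritten without nested paths (Section 5).

Thus, unless NL = P, no query language with NL data complexity rewrites more of these class queries than nSPARQL does.

**Outline.** Section 2 defines queries and rewritings. Section 3 translates queries into homomorphism problems and states the duality theorem. Section 4 derives the results on nSPARQL, and Section 5 considers rewritings without nesting. Related work is discussed in Section 6, and Section 7 concludes. Proofs are in Appendix A.

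## 2 Querying RDF modulo Horn ontologies

### 2.1 Graphs and ontologies

A *vocabulary* Σ is a finite set of class names and property names. An *individual* is an RDF term that is not a class name, a property name or `type`. A *Σ-graph* is a finite set of triples ⟨x, `type`, A⟩ and ⟨x, r, y⟩, with A, r ∈ Σ and x, y individuals. We write these triples as A(x) and r(x,y). A *role* is a property r or its inverse r⁻, where r⁻(y,x) means r(x,y).

**Definition 1 (Horn ontology).** A *Horn ontology* is a finite set of axioms of the forms

A₁ ⊓ … ⊓ Aₙ ⊑ B (n ≥ 0),  ∃R.A ⊑ B,  A ⊑ ∃R.B,  R ⊑ R′,  trans(r),

where A, Aᵢ, B are class names and R, R′ are roles. Axioms have their usual first-order meaning.

This is a normal form of Horn-SHI without ⊥. It expresses subclass, subproperty, domain and range statements. Compound class expressions are reduced to it by introducing names outside Σ.

**Definition 2 (Class query).** A *class query* is a triple Q = ⟨O, Σ, C⟩ made of a Horn ontology, a vocabulary and a class name. Its set of *answers* Q(G) in a Σ-graph G consists of the individuals x of G such that O ∪ G ⊨ C(x).

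### 2.2 Nested regular expressions

Our rewritings use the following part of nSPARQL [21]:

E ::= `self` | `self::`a | `next::`a | `next⁻¹::`a | `self::[`E`]` | E/E | (E|E) | E\*.

An expression denotes a binary relation on the terms of a graph. The steps `next::`a and `next⁻¹::`a follow a triple with predicate a forwards and backwards. The expression `self` is the identity, and `self::`a restricts it to the term a. The test `self::[`E`]` restricts it to the terms at which E *holds*, that is, those which E relates to some term. The other operators are composition, union and reflexive transitive closure. An empty union can be written `self::`a/`self::`b with a ≠ b.

**Definition 3 (Rewriting).** An expression E is an *nSPARQL rewriting* of Q if, in every Σ-graph G, it holds exactly at the members of Q(G). A *linear Datalog rewriting* is a Datalog program that computes Q(G) and has at most one intensional atom in each rule body.

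An nSPARQL rewriting is evaluated through the single triple pattern ⟨?x, `self::[`E`]`, ?x⟩. It can be translated into cpSPARQL and hence into CPSPARQL [1].

**Example 1 (Gene activation).** Consider the class Active and the axioms

1. ∃activator.Active ⊓ ∃cofactor.Active ⊑ Active;
2. ∃cofactor⁻.∃activator.Active ⊑ Active.

The first axiom alone expresses path system accessibility, which is P-complete. The second says that an active activator of a gene makes the cofactors of that gene active. With both axioms, the query has the rewriting

```
( self::[next::cofactor] / next::activator
| next⁻¹::cofactor / next::activator )* / next::type / self::Active
```

Recursion through both sides of a conjunction therefore need not prevent rewriting.

## 3 Templates and trees

### 3.1 The template of a query

From O and Σ one can compute a finite set Π of rules

B(x) ← A₁(x), …, Aₙ(x)  and  B(x) ← R(x,y), A(y)

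such that Π derives C(x) from a Σ-graph G exactly when x ∈ Q(G). This is the standard elimination of transitivity, role inclusions and existential axioms [13]; see also [7, Section 3].

**Definition 4 (Template).** A *type* is a set of class names, taken from those of Π, Σ and C, that is closed under the rules of the first kind. The *template* 𝔹_Q is the structure on the set of types with these relations:

- for a class A ∈ Σ, the types containing A;
- for a property r ∈ Σ, the pairs of types that satisfy all rules for r and r⁻ when placed at the two ends of an r-triple;
- for a fresh unary symbol M, the types that do not contain C.

A *labelling* of G maps its individuals to types and respects the relations of Σ. Labellings are the models of Π over G. Hence x ∈ Q(G) if and only if no labelling sends x into M.

### 3.2 Trees of bounded rank

The *incidence graph* of a relational structure joins each tuple to its elements, with one edge per position. The structure is a *tree* if this multigraph is a tree. A finite structure 𝔹 has *tree duality* if every finite structure without a homomorphism to 𝔹 receives a homomorphism from a tree without a homomorphism to 𝔹.

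By [14], 𝔹 has tree duality if and only if it has a *set function*. This is a map φ from nonempty sets of elements to elements such that

(φ(pr₁X), …, φ(prₙX)) ∈ R

for every nonempty subset X of an n-ary relation R of 𝔹. Intersection of types is a set function of 𝔹_Q.

**Definition 5 (Rank).** A *round* on a finite forest deletes the vertices of at most one path from each component. The *rank* of the forest is the least number of rounds that delete all its vertices. The rank of a tree structure is that of its incidence graph.

A *polymorphism* of a structure is an operation that preserves all its relations. The *core* of a finite structure is a smallest homomorphically equivalent substructure.

**Definition 6 (Chain [15, Theorem 9.11]).** A *Hobby–McKenzie chain* is a sequence of ternary operations d₀, …, d_h satisfying

- d₀(x,y,z) = x and d_h(x,y,z) = z;
- dᵢ(x,y,y) = dᵢ₊₁(x,y,y) and dᵢ(x,y,x) = dᵢ₊₁(x,y,x) for even i < h;
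- dᵢ(x,x,y) = dᵢ₊₁(x,x,y) for odd i < h.

**Theorem 1 (Duality of bounded rank).** *Let 𝔹 be a finite relational structure with tree duality whose core has a Hobby–McKenzie chain of polymorphisms. One can compute a number N with the following property. Every finite structure that does not map to 𝔹 receives a homomorphism from a tree of rank at most N that does not map to 𝔹.*

The proof eliminates the possible domains of variables one at a time. From the chain we obtain an operation that behaves partly like a majority vote. We use it to shrink one kind of domain, after the variables with other domains have been given values by induction.

A structure has *bounded pathwidth duality* if structures of bounded pathwidth can replace trees in the definition of tree duality.

**Corollary 1 (Combining the two dualities).** *A finite structure has an obstruction set consisting of trees of bounded pathwidth if and only if it has both tree duality and bounded pathwidth duality.*

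## 4 Queries modulo Horn ontologies with nSPARQL

### 4.1 Class queries

**Theorem 2 (Dichotomy).** *For a class query Q = ⟨O, Σ, C⟩, the following are equivalent:*

1. *Q has an nSPARQL rewriting;*
2. *Q has a linear Datalog rewriting;*
3. *the core of 𝔹_Q has a Hobby–McKenzie chain of polymorphisms.*

*These conditions are decidable. When they hold, an nSPARQL rewriting can be computed. When they fail, it is P-complete to decide, given a Σ-graph and a set of its individuals, whether the set contains an answer.*

In the last case, checking a single answer is P-complete under logspace Turing reductions. Unless NL = P, this excludes all target languages with NL data complexity. These include SPARQL graph patterns with property paths, PSPARQL and CPSPARQL, provided that their filters can be evaluated in logarithmic space.

### 4.2 SPARQL graph patterns

To evaluate a pattern *modulo O* is to evaluate it on all class and property triples about the individuals of G that O ∪ G entails.

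**Corollary 2 (Rewriting graph patterns).** *Suppose that ⟨O, Σ, C⟩ satisfies the conditions of Theorem 2 for every class name C of O. Let P be a SPARQL graph pattern whose triple patterns have the forms ⟨s, `type`, C⟩ and ⟨s, r, o⟩, with C and r names, and s and o variables or individuals. One can compute an nSPARQL pattern whose answers on every Σ-graph are those of P modulo O.*

## 5 On the need for nesting

Call an expression *flat* if it is a regular expression over the steps `next::`r and `next⁻¹::`r and the class tests `self::[next::type/self::`A`]`, with r, A ∈ Σ. A *flat rewriting* of Q defines Q(G) by a positive existential formula. Its atoms apply flat expressions to pairs of variables, which range over individuals. These formulas are the unions of conjunctive two-way regular path queries with class tests.

A *walk* in G is a sequence x₀, R₁, x₁, …, Rₗ, xₗ, with l ≥ 0, such that each Rᵢ(xᵢ₋₁,xᵢ) holds. A *labelling of the walk* assigns a type to each position, respecting the asserted classes and the traversed roles. Different visits to one individual may receive different types.

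**Definition 7 (Certificate).** A set X of individuals containing x is a *certificate* for x if the following holds. For every map λ from X to types with λ(x) ∈ M, some walk between members of X has no labelling that agrees with λ at both ends.

**Theorem 3 (Flat rewritings).** *A class query has a flat rewriting if and only if there is a number ℓ such that every answer, in every Σ-graph, has a certificate of size at most ℓ. This is decidable, and a flat rewriting can be computed when one exists.*

**Example 2 (Necessary nesting).** Under the axioms ∃r.A ⊓ B ⊑ A and ∃s.B ⊑ B, the class A has the rewriting

```
( self::[(next::s)* / next::type / self::B] / next::r )* / next::type / self::A
```

Take an r-path x₀, …, xₙ with A(xₙ), and give each xᵢ its own s-successor in B. Within a walk, deriving A at a visit to xᵢ, for 0 < i < n, uses both neighbouring positions. The conclusion cannot then be passed on to xᵢ₋₁. Every certificate for x₀ therefore contains x₁, …, xₙ₋₁, and no flat rewriting exists.

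## 6 Related work

The rewritings of [1, 21] read an RDF Schema from the graph itself, and [6] extends this approach to OWL QL. We keep the ontology outside the graph, as in ontology-mediated querying.

In that setting, Dimartino et al. [12] and Löhnert et al. [17] give path rewritings for restricted fragments of ELHI. Arpasi, Bednarczyk and Ortiz [2] rewrite stratified ELI ontologies into nested paths. Carral, Gruson and Manière [7] give a sufficient condition for rewriting positive Horn-ALCHI queries into unions of conjunctive path queries. Theorems 2 and 3 give necessary and sufficient conditions for nested and flat rewritings.

Lutz and Sabellek [18] show that an EL query either is rewritable into linear Datalog or is P-complete. They also treat conjunctive queries. Their criterion is the pathwidth of the minimal trees that yield an answer. With inverse roles, a single walk can traverse a whole binary tree depth first, so large minimal trees no longer imply hardness.

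The use of templates follows Bienvenu et al. [5]. Carvalho, Dalmau and Krokhin [8] introduced dualities with trees of bounded pathwidth and related them to stratified monadic programs. Our rank is a variant of their tree parameter, and the passage from bounded rank to nested tests follows the same idea. What is new is the bound itself.

Larose and Tesson [16] proved that the chain is necessary for linear Datalog and conjectured that it is sufficient. Sufficiency was shown for majority polymorphisms in [11] and for near-unanimity polymorphisms in [4]. Theorem 1 implies it for structures with tree duality. Its conclusion is stronger than that of the conjecture, because obstructions of bounded pathwidth may contain cycles, which nested regular expressions cannot test.

Two devices in our proof have precedents. The merging argument adapts that of Baker and Pixley [3]. Shrinking domains by compatible retractions is an idea of Maróti [19].

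## 7 Conclusion

For class queries modulo positive Horn-SHI ontologies, nested regular expressions cover every query that linear recursion covers. All other queries are P-complete, and the boundary is decidable.

The bound on the nesting depth obtained from our induction is very large, and we make no claim about practical rewriting sizes. Disjunction, functional properties and ontologies stored in the graph are not covered. For disjunctive ontologies, it would be interesting to know whether the cyclic constraints of CPSPARQL play the role that nesting plays here.

## Appendix A. Proofs

### A.1 Rank

**Lemma 1 (Properties of rank).**

1. *Taking subgraphs and contracting edges do not increase the rank.*
2. *If U is a subtree of a tree T and all components of T − U have rank at most j, then rank(T) ≤ rank(U) + j.*
3. *A tree that is the union of n ≥ 1 paths through a common vertex has rank at most n.*

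*Proof.* (1) A path meets a subtree in a path, and its image under contraction is a path. Each round can therefore be imitated, and what remains of the smaller forest is again a minor of what remains of the larger.

(2) Play the rounds for U inside T. This is allowed because paths between vertices of U stay in U, so different remaining components of U lie in different remaining components of T. Then use j further rounds.

(3) Delete one of the paths, and apply (1) and induction. ∎

### A.2 A partial majority operation

Fix h. An algebra is *admissible* if it is finite and nonempty, and its basic operations are idempotent and consist of:

- a Hobby–McKenzie chain d₀, …, d_h;
- operations fₙ of each arity n ≥ 1, with fₙ(x₁,…,xₙ) = fₘ(y₁,…,yₘ) whenever {x₁,…,xₙ} = {y₁,…,yₘ}.

The operations fₙ are determined by one function on subsets. Up to isomorphism, there are thus finitely many admissible algebras of each size. Subalgebras, quotients and finite products of admissible algebras are admissible.

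If q: A → A is any map with q∘q = q, the *retract* q(A) carries the operation q∘g for each basic operation g. It is admissible, since none of the defining identities nests operations.

A *polynomial* is a term operation in which some arguments are replaced by constants. By [15, Theorem 9.11], a locally finite variety has a Hobby–McKenzie chain of terms if and only if it omits the tame congruence types 1, 2 and 5. We use two consequences for an admissible algebra **A**.

**(W)** There is a term w of arity at least 2 with w(x,y,…,y) = w(y,x,y,…,y) = … = w(y,…,y,x) [20].

**(T)** Let β be a congruence other than equality. Some unary polynomial maps some β-class onto a two-element set, on which two binary polynomials act as the two lattice operations.

For (T), take a congruence α covered by β. This quotient has type 3 or 4. By [15, Theorem 2.8(4)], a polynomial maps **A** onto a minimal set and sends a given pair of β∖α outside α. It therefore maps the β-class of this pair into a trace. By [15, Lemma 4.17], the trace has two elements and carries lattice polynomials.

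Let R be a subuniverse of **A**¹⁺ⁿ. A set P ⊆ A is *closed* if (c; c₁,…,cₙ) ∈ R and c₁,…,cₙ ∈ P imply c ∈ P. A pair (a,b) is a *gate pair* if:

- R contains (a; a,…,a) and (b; b,…,b);
- for every i, R contains a tuple (a; c₁,…,cₙ) with cᵢ = b and all cⱼ ∈ {a,b}.

**Lemma 2 (Gate lemma).** *If **A** is admissible and (a,b) is a gate pair, then every closed set containing b contains a.*

*Proof.* Write c ≼ d if every closed set containing d contains c. We prove a ≼ b by induction on |A|, assuming a ≠ b. Closed sets restrict to closed sets of subalgebras, so we may assume that a and b generate **A**. Then R contains all constant tuples and is preserved by all polynomials.

Put P₀(d) = {d}. Let Pⱼ₊₁(d) consist of the first entries of those tuples of R whose other entries lie in Pⱼ(d). These sets increase with j, and their union is {c : c ≼ d}. By induction on j, the relation {(c,d) : c ∈ Pⱼ(d)} is a subuniverse of **A**². Hence ≼ is a compatible preorder and θ = ≼ ∩ ≽ is a congruence.

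The set {c : c ≼ b} is a union of θ-classes, so its image in **A**/θ is closed for the image of R. If θ is not equality, the induction hypothesis for **A**/θ gives a ≼ b. We may thus assume that ≼ is antisymmetric.

We make one observation.

(∗) If (c,d) is a gate pair and {c,d} carries lattice polynomials, then c ≼ d.

Indeed, combine the n mixed tuples using the lattice operation for which d is absorbing. This gives (c; d,…,d) ∈ R.

Let ρ be the subuniverse of **A**² generated by (a,a), (a,b) and (b,b). It is reflexive, and it contains (a,c) and (c,b) for all c. Each of its members has the form (g(a),g(b)) for a unary polynomial g, and so is a gate pair.

The transitive closure ρ\* is a compatible preorder. We claim that it is antisymmetric. Otherwise, apply (T) to the congruence whose classes are the strongly connected components of ρ. A polynomial maps one component onto a set {0,1} with lattice polynomials. Polynomials preserve ρ, so both (0,1) and (1,0) belong to ρ. By (∗), 0 ≼ 1 ≼ 0, a contradiction.

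If A = {a,b}, then (T) and (∗) give a ≼ b. Otherwise choose c ∉ {a,b}. By idempotence, {u : u ρ\* c} is a subuniverse. It contains a and c but not b, so induction gives a ≼ c. Likewise, {u : c ρ\* u} contains c and b but not a, so c ≼ b. ∎

For a term g(x₁,…,xₙ; y), call g(x,…,x; y) its *total*. Its *i-th partial* is g(y,…,y,x,y,…,y; y), with x in position i.

**Lemma 3 (Partial majority).** *Let 𝒞 be a finite set of admissible algebras, not all of size one. There is a term t(x₁,…,xₙ; y), with total e(x,y), such that:*

1. *all partials of t equal y throughout 𝒞;*
2. *e(e(x,y),y) = e(x,y) throughout 𝒞;*
3. *some member of 𝒞 has elements a ≠ b with e(a,b) = a.*

*Proof.* Let **F** be the free algebra on x, y in the variety generated by 𝒞. It is admissible, and x ≠ y. The product

(m·m′)(x,y) = m(m′(x,y), y)

makes F a finite monoid with identity x and zero y.

Let J be the set of m such that y is the only idempotent in F·m·F. It is an ideal containing y but not x. Every product of |F|+1 members of J equals y. Indeed, two prefixes of such a product coincide, giving p = p·m with m ∈ J. Some power of m is idempotent and hence equals y, so p = y.

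For terms g and g′, define

g∗g′ = g(g′(x̄₁; y), …, g′(x̄ₙ; y); y),

with disjoint blocks of variables x̄ᵢ. The total of g∗g′ is the product of the totals. Each of its partials is the product of a partial of g and a partial of g′. We regard members of F as terms with n = 1.

*Claim: some term has all its partials in J and its total outside J.*

Suppose not. For each n, the tuples (total; partials) of the terms g(x₁,…,xₙ; y) form a subuniverse Rₙ of **F**¹⁺ⁿ. By assumption, J is closed for Rₙ.

Take w from (W), with y as an additional unused argument. Its total is x, and all its partials equal one element o. Choose j ≥ 1 such that c = oʲ is idempotent. The j-fold ∗-power w′ of w has n ≥ 2 arguments before y. Its total is x and all its partials are c. Thus c ∉ J.

The terms w′∗c, y and c(xᵢ,y) show that Rₙ contains

(c; c,…,c),  (y; y,…,y)  and  (c; y,…,y,c,y,…,y),

the last one for every position of c. Since n ≥ 2, the pair (c,y) is a gate pair. Lemma 2 gives c ∈ J. This contradiction proves the claim.

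Let g be such a term, with total m. Choose u, v ∈ F such that e = u·m·v is an idempotent other than y. The term u∗g∗v has total e and all partials in J. Its (|F|+1)-fold ∗-power t satisfies (1) and (2).

Since e ≠ y, some member of 𝒞 has elements a′, b with e(a′,b) ≠ b. Then a = e(a′,b) satisfies (3). ∎

### A.3 Instances and their trees

An *instance* I has finitely many variables v, each with an admissible algebra **A**ᵥ, and a possibly infinite set of constraints. A constraint consists of a nonempty tuple of variables, its *scope*, and a possibly empty subuniverse of the product of their algebras, its *relation*. A *solution* assigns values to the variables so that all constraints hold.

A *tree over I* is a finite instance whose incidence graph is a tree and whose variables and constraints are copies of those of I. Copies keep their algebra or relation. The i-th variable of a copy of a constraint must be a copy of the i-th variable of the original. The *star* of a constraint is the tree with just one copy of it; it has rank at most 2.

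The instance I is *k-consistent* if every tree over I of rank at most k has a solution. Let Dⱼ(v) be the set of values a with the following property: for every tree over I of rank at most j and every copy of v in it, some solution gives that copy the value a. This set is a subuniverse of **A**ᵥ.

To *restrict* an instance to subalgebras is to intersect each relation with their product. The trees over a restriction are the restrictions of the trees over the instance.

**Lemma 4 (Consistency).**

1. *If I is (k+j)-consistent and k ≥ 1, then all Dⱼ(v) are nonempty and the restriction of I to them is k-consistent.*
2. *If every tree over I has a solution, then I has a solution.*

*Proof.* (1) Take a tree of rank at most k. At each copy of each v, attach, for every a ∉ Dⱼ(v), a tree of rank at most j that excludes a. By Lemma 1 the result has rank at most k+j, so it has a solution. On the original tree, this solution takes its values in the sets Dⱼ(v). Trees with a single variable give nonemptiness.

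(2) The sets Dⱼ(v) decrease with j to nonempty sets D(v). Consider a constraint with scope (v₁,…,vᵣ) and relation R, and put R′ = R ∩ ∏D(vᵢ). Attach to its star trees that exclude all values outside the sets D(vᵢ). Every a ∈ D(vᵢ) extends to a solution of the resulting tree, so prᵢR′ = D(vᵢ).

Now apply f_{|R′|} to all the tuples of R′. The result lies in R, and its i-th entry depends only on the algebra of vᵢ and the set D(vᵢ). These entries therefore define a solution of I. ∎

### A.4 Duality of bounded rank

We identify isomorphic algebras.

**Proposition 1 (Bounded consistency suffices).** *For every finite set 𝒞 of admissible algebras closed under subalgebras, one can compute N(𝒞) such that every N(𝒞)-consistent instance with algebras in 𝒞 has a solution.*

*Proof.* Fix a bound m on the sizes of the algebras. We order the sets 𝒞 lexicographically by their numbers of members of size m, m−1, …, 1, and argue by induction.

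If all members have size one, take N(𝒞) = 2. The stars show that all relations are nonempty, so the unique assignment is a solution.

Otherwise take t, n and e from Lemma 3. Let **S** be a largest member of 𝒞 that has elements a ≠ b with e(a,b) = a. Form 𝒞′ from 𝒞 by removing **S** and adding all admissible algebras with fewer than |S| elements. By its choice, **S** is not a proper subalgebra of any member of 𝒞. Hence 𝒞′ is closed under subalgebras. It precedes 𝒞 in our order. Put

N′ = N(𝒞′),  k = N′ + n + 1,  N(𝒞) = N′(k+1) + 2.

All these choices are effective, since t can be found by enumerating terms.

Let I be N(𝒞)-consistent. Let Y be the set of variables v with **A**ᵥ ≅ **S** and D₂(v) = Aᵥ, and let Z be the set of all other variables. For z ∈ Z, the algebra D₂(z) belongs to 𝒞′. Every relation projects onto the whole domain at each position occupied by a variable of Y.

*Step 1: giving values to Z.*

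Define an instance K with variables Z and algebras D₂(z). It has one constraint for each tree U over I of rank at most k that contains copies of variables of Z. The scope lists the originals of these copies, with repetitions. The relation consists of the tuples of values that the copies take in solutions of U, restricted to the sets D₂(z).

Let V be a tree over K. Replacing each of its constraints by a separate copy of the corresponding U gives a tree V⁺ over I. We claim that

rank(V⁺) ≤ (k+1)·rank(V).

For a subtree W of the incidence graph of V, let W⁺ be the union of its variables and of the trees replacing its constraints. We prove the inequality for all W by induction on rank(W).

Let P be the path deleted in the first round on W. Then P⁺ is a chain of trees of rank at most k, joined at the variables of P. One path passes through all these variables, so rank(P⁺) ≤ k+1. Every component of W⁺ − P⁺ lies in W₁⁺ for some component W₁ of W − P. Lemma 1 now gives the inequality.

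If rank(V) ≤ N′, then Lemma 4(1) provides a solution of V⁺ with values in the sets D₂. It restricts to a solution of V. So K is N′-consistent, and by induction it has a solution σ.

Put H_z = {σ(z)} for z ∈ Z and Hᵥ = Aᵥ for v ∈ Y. Let I^σ be the restriction of I to these sets. By the definition of K, the instance I^σ is k-consistent. (Trees without copies of variables of Z have solutions because N(𝒞) ≥ k.)

By Lemma 4(2), it remains to solve U^σ for an arbitrary tree U over I. Call the copies of variables of Z *pinned*, and extend the notation σ and H to copies. The values of pinned variables are fixed, so we can cut U at them and solve the pieces separately. We therefore assume that each pinned variable occurs in at most one constraint. Note that U^σ is k-consistent.

*Step 2: solutions that respect a few pinned values.*

Call an unpinned variable w of U *free* if Dₙ₊₁(w), computed in U^σ, is all of A_w. Fix a free w and elements a ≠ b of A_w with e(a,b) = a. We show the following.

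(†) For every set X of at most n pinned variables, the unrestricted tree U has a solution that sends w to a and agrees with σ on X.

Take w and the constraints on the paths from w to X, together with all their variables. This subtree has rank at most n+1. Since w is free, it has a solution that sends w to a and agrees with σ.

Extend this solution outwards, one constraint at a time. Each new constraint meets the solved part in exactly one variable, and that variable is not pinned. The relation thus has a tuple with the required value at that position. This proves (†).

*Step 3: maps that respect all pinned values.*

Call a family p of maps pᵥ: Hᵥ → Aᵥ, indexed by the variables of U, *compatible* if it sends R ∩ ∏Hᵥ into R for every constraint of U with relation R. The family ι of inclusions is compatible. So is every solution of U, regarded as a family of constant maps. Applying a term pointwise to compatible families gives a compatible family.

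We claim that for every set X of pinned variables there is a compatible p such that

p_z(σ(z)) = σ(z) for all z ∈ X,  and  p_w(u) = e(a,u) for all u ∈ A_w.

If |X| ≤ n, take p = e(s,ι), with s the solution from (†).

Otherwise choose distinct z₁,…,zₙ ∈ X. By induction on |X|, there is a family pⁱ for each X∖{zᵢ}. Put

p = t(p¹,…,pⁿ; ι).

At z ∈ X, the last argument is σ(z), and at most one other argument differs from σ(z). Lemma 3(1) gives p_z(σ(z)) = σ(z). At w, Lemma 3(2) gives p_w(u) = e(e(a,u),u) = e(a,u). This proves the claim.

When X contains all pinned variables, p maps each Hᵥ into itself and preserves all relations of U^σ. It is not injective at w, because p_w(a) = a = p_w(b).

*Step 4: shrinking the domains.*

Compose the families obtained for all free variables, and let q be an idempotent power of the composition. If there are no free variables, let q be the identity. Then q preserves the relations of U^σ, and q_w is not surjective for any free w.

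Let U′ have the same variables and scopes as U, the retracts qᵥ(Hᵥ) as algebras, and the relations R ∩ ∏qᵥ(Hᵥ). These relations are subuniverses. Indeed, an original basic operation sends their tuples into R ∩ ∏Hᵥ, and q sends the result back into R ∩ ∏qᵥ(Hᵥ).

Trees over U′ correspond to trees over U^σ. Applying q to solutions shows that U′ is k-consistent. Conversely, a solution of a tree over U′ also solves the corresponding tree over U^σ. Hence the set Dₙ₊₁(v) of U′ is contained both in qᵥ(Hᵥ) and in the set Dₙ₊₁(v) of U^σ.

This set has fewer than |S| elements for every v:

- if v is pinned, Hᵥ is a singleton;
- if v is free, qᵥ is not surjective;
- otherwise, Dₙ₊₁(v) is already a proper subset of Aᵥ in U^σ.

The restriction of U′ to these sets thus has its algebras in 𝒞′. It is N′-consistent by Lemma 4(1), so by induction it has a solution. This is a solution of U^σ. ∎

*Proof of Theorem 1.* We may replace 𝔹 by its core, which has a set function φ. The map a ↦ φ({a}) is an endomorphism of the core and hence an automorphism. After composing with its inverse, we have φ({a}) = a.

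The operations of a chain are idempotent by their identities. Together with fₙ(x₁,…,xₙ) = φ({x₁,…,xₙ}), they form an admissible algebra that preserves the relations of 𝔹. Let 𝒞 be the set of its subalgebras.

A finite structure defines an instance with one constraint per tuple, whose solutions are its homomorphisms to 𝔹. Proposition 1 gives the result with N = N(𝒞). ∎

We use the following results of Larose and Tesson [16]. Let 𝔹 be a finite core, and let 𝒱 be the variety generated by its algebra of idempotent polymorphisms.

**(L1)** If 𝒱 admits type 1, 2 or 5, the structures that do not map to 𝔹 are not definable in linear Datalog. If it admits type 1 or 2, they are not definable in Datalog.

**(L2)** If 𝒱 omits type 1 and admits type 5, the homomorphism problem for 𝔹 is P-hard.

*Proof of Corollary 1.* Bounded pathwidth duality is equivalent to definability in linear Datalog of the structures that do not map to 𝔹 [10]. By (L1) and [15, Theorem 9.11], it gives a chain on the core, so Theorem 1 applies.

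A tree of rank k has pathwidth at most 2k. To see this, sweep along the first deleted path and insert decompositions of the remaining components on the way. Since arities are bounded, the tree structures have bounded pathwidth as well. The converse implication is immediate. ∎

### A.5 The dichotomy

*Proof of Theorem 2.*

**(3) ⇒ (1).** Take N from Theorem 1 for 𝔹_Q. For an individual x of G, let L₀(x) be the set of types containing all classes asserted for x. Put u ∈ Lⱼ₊₁(x) if every walk from x has a labelling that starts with u and uses a member of Lⱼ(y) at each visit to each y. These sets decrease with j. We first show that

x ∈ Q(G) if and only if L₃ₙ(x) ∩ M = ∅, where n = N.  (‡)

By induction on j, every labelling λ of G satisfies λ(x) ∈ Lⱼ(x). This gives the implication from right to left.

Conversely, let x ∈ Q(G). The structure G with M = {x} does not map to 𝔹_Q. So there is a homomorphism η to it from a tree T of rank at most N that does not map to 𝔹_Q.

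Some element w of T in M is sent into M by no labelling of the Σ-part of T. Otherwise we could choose a labelling for each such element and intersect them, together with the labelling by the full type, to obtain a homomorphism. Note that η(w) = x.

The graph formed by the elements and binary tuples of T has rank at most N, by Lemma 1(1). We claim that every subtree of rank at most k can be labelled starting from any of its vertices v and any type in L₃ₖ(η(v)). Let P be the path deleted in the first round, and proceed as follows.

1. Label the path from v to one end of P with types from the sets L₃ₖ₋₁.
2. The rest of P starts at a labelled vertex. Label it with types from the sets L₃ₖ₋₂.
3. Label each unlabelled neighbour of the labelled part with a type from L₃ₖ₋₃.

Each component left after the second step has rank at most k−1 and contains exactly one such neighbour. The claim follows by induction. Applied to T and w, it proves (‡).

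Next we construct expressions E(j,u) that hold at an individual x exactly when u ∉ Lⱼ(x). The expression E(0,u) is the union of `next::type/self::`A over the classes A ∈ Σ∖u.

For E(j+1,u), consider the finite automaton whose states are sets of types, with initial state {u} and final state ∅. Its transitions are as follows.

- The letters `next::`r and `next⁻¹::`r replace a state by its image under the relation of r and its converse, respectively.
- The letter `self::[`E(j,u′)`]` removes u′ from the state.

Along a walk, the state contains every type that can end a labelling which starts with u and stays within the sets Lⱼ. It contains exactly these types when all applicable tests are read. Hence an accepted word can be followed from x exactly when u ∉ Lⱼ₊₁(x). Kleene's theorem converts the automaton into E(j+1,u).

Let E_ind be the union of `next::type` and of all steps along the properties of Σ, in both directions. It holds exactly at the individuals. By (‡), a rewriting of Q is the composition of `self::[`E_ind`]` with the tests `self::[`E(3N,u)`]` for all u ∈ M. The construction is effective.

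**(1) ⇒ (2).** Given an expression E and a predicate P(z̄,x), we construct linear rules for a fresh predicate

P′(z̄,y) ⇔ ∃x (P(z̄,x) and E relates x to y).

We use induction on E. A step needs one rule. Composition, union and star connect fresh predicates as in a finite automaton. For a test, duplicate the last argument, run the tested expression on the new argument, and then drop it. The remaining axes of nSPARQL are treated in the same way.

Only finitely many terms of a Σ-graph are not individuals, namely `type` and the names in Σ. Their occurrences can be recorded in the predicate symbols. Starting from the identity relation on individuals gives a linear Datalog rewriting.

**(2) ⇒ (3).** If the relation M of 𝔹_Q is empty, the full type is a one-element core, and (3) holds.

Otherwise the least type lies in M, so elements that occur in no Σ-tuple impose no condition. Since labellings are closed under intersection, a structure fails to map to 𝔹_Q exactly when one of its M-elements is an answer in its Σ-part. One more linear rule turns a rewriting of Q into a program for this property. Now (L1) and [15, Theorem 9.11] give (3).

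**Decidability and hardness.** The core has finitely many ternary polymorphisms. The existence of a chain is a reachability question among them, so (3) is decidable.

If (3) fails, the variety of the core admits type 1, 2 or 5. The program Π shows that the structures not mapping to 𝔹_Q are definable in Datalog. So (L1) excludes types 1 and 2, and (L2) applies. By the preceding description of these structures, the problem in the theorem is P-hard. Evaluating Π puts it in P. ∎

*Proof of Corollary 2.* It suffices to replace each triple pattern by one with the same set of answers, because the SPARQL operators depend only on these sets. Let E_C be a rewriting for the class C; one exists trivially if C does not occur in O. Replace ⟨s, `type`, C⟩ by ⟨s, `self::[`E_C`]`, s⟩.

Let ⊑\* be the preorder generated by the role inclusions and their inverses. Call a role transitive if it or its inverse is declared transitive. Let step(R′) be the union of the steps along the Σ-roles R with R ⊑\* R′. Replace a property r by the union of:

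- step(r);
- step(R′)/step(R′)\*, for each transitive R′ ⊑\* r;
- `self::[`E_A`]`, for each axiom A ⊑ ∃R.B for which some transitive R′ ⊑\* r satisfies R ⊑\* R′ and R⁻ ⊑\* R′.

Each case is sound. For completeness, recall that the canonical model is obtained by attaching trees of anonymous elements to G and closing under the role axioms. An r-pair in it comes from a single edge or from a nonempty walk along subroles of a transitive R′ ⊑\* r.

A walk between individuals that enters an anonymous tree leaves it by the same edge. Delete all such excursions. If a nonempty walk in G remains, the second case applies. Otherwise the first edge of an excursion gives the third case. ∎

### A.6 Flat rewritings

*Proof of Theorem 3.* If the relation M of 𝔹_Q is empty, every individual x is an answer with certificate {x}, and the claim is trivial. Assume that it is nonempty. An individual with a certificate is an answer, since a labelling of G induces a labelling of every walk.

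*A flat rewriting bounds certificates.* Write the rewriting as a union of conjunctions, and take a match of one conjunction at an answer x of G. Let X be the set of images of its variables.

Build a graph G′ by joining these variables with separate paths that copy the witnessing walks, including the classes asserted along them. Identify the ends of walks of length zero. If a variable would occur in no triple, also copy a closed walk of length two at its image.

The conjunction matches in G′, so the answer variable is an answer in G′. If X were not a certificate, some λ with λ(x) ∈ M would extend along all these paths to a labelling of G′. This is impossible. Hence the number of variables bounds the size of certificates.

*Bounded certificates give a flat rewriting.* For types u and u′, modify the automaton of A.5 as follows. The test for a class A keeps the types that contain A. The initial state is {u}, and the final states are those that omit u′. This gives a flat expression E_{u,u′}. It relates y to y′ exactly when some walk from y to y′ has no labelling from u to u′.

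The formula

Φ_ℓ(x₁) = ∃x₂ … x_ℓ ⋀_{u₁ ∈ M; u₂,…,u_ℓ} ⋁_{i,j} E_{uᵢ,uⱼ}(xᵢ,xⱼ),

where the uᵢ range over types, says that x₁ has a certificate of size at most ℓ. If xᵢ = xⱼ and uᵢ ≠ uⱼ, the empty walk satisfies the corresponding conjunct. So Φ_ℓ is a rewriting whenever ℓ bounds the certificates.

*Decidability.* Let 𝒟 be the class of rooted tree-shaped Σ-graphs with at most |Π| children per node. Every answer in any graph is a homomorphic image of the root of some member of 𝒟 in which the root is an answer. To obtain this tree, unfold the derivation by Π, keeping at each node one child for each rule of the second kind used there.

Since Φ_ℓ is preserved by homomorphisms, it suffices to bound certificates for roots in 𝒟. The members of 𝒟 can be coded as finite ranked trees over a finite alphabet. On these trees, the property

ψ(X): "the root is not an answer, or X is a certificate for the root"

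is definable in monadic second-order logic. Indeed, maps to types are tuples of sets, and reachability along a regular expression is definable in this logic.

Boundedness for cost monadic logic is decidable over finite trees [9]. In particular, one can decide whether there is an ℓ such that every tree has a set X with |X| ≤ ℓ and ψ(X). If there is, a suitable ℓ is found by testing ℓ = 1, 2, …, each test being a validity question in monadic second-order logic on finite trees. ∎

## References

[1] F. Alkhateeb, J. Euzenat. Answering SPARQL queries modulo RDF Schema with paths. INRIA Research Report 8394, 2013. arXiv:1311.3879.

[2] J. Arpasi, B. J. Bednarczyk, M. Ortiz. A Horn extension of DL-Lite with NL data complexity. *Description Logics Workshop*, 2026. arXiv:2605.13367.

[3] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143, 1975.

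[4] L. Barto, M. Kozik, R. Willard. Near unanimity constraints have bounded pathwidth duality. *LICS*, 2012.

[5] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems* 39, 2014.

[6] S. Bischof, M. Krötzsch, A. Polleres, S. Rudolph. Schema-agnostic query rewriting in SPARQL 1.1. *ISWC*, 2014.

[7] D. Carral, C. Gruson, Q. Manière. A general sufficient condition for rewriting Horn-ALCHI atomic queries into GQL. arXiv:2608.04945, 2026.

[8] C. Carvalho, V. Dalmau, A. Krokhin. CSP duality and trees of bounded pathwidth. *Theoretical Computer Science* 411, 3188–3208, 2010.

[9] T. Colcombet, C. Löding. Regular cost functions over finite trees. *LICS*, 2010.

[10] V. Dalmau. Linear Datalog and bounded path duality of relational structures. *Logical Methods in Computer Science* 1, 2005.

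[11] V. Dalmau, A. Krokhin. Majority constraints have bounded pathwidth duality. *European Journal of Combinatorics* 29, 2008.

[12] M. Dimartino, A. Calì, A. Poulovassilis, P. Wood. Efficient ontological query answering by rewriting into graph queries. *FQAS*, 2019.

[13] T. Eiter, M. Ortiz, M. Šimkus, T.-K. Tran, G. Xiao. Query rewriting for Horn-SHIQ plus rules. *AAAI*, 2012.

[14] T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28, 1998.

[15] D. Hobby, R. McKenzie. *The Structure of Finite Algebras*. Contemporary Mathematics 76, AMS, 1988.

[16] B. Larose, P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. *Theoretical Computer Science* 410, 2009.

[17] B. Löhnert, N. Augsten, C. Okulmus, M. Ortiz. Towards practicable algorithms for rewriting graph queries beyond DL-Lite. arXiv:2405.18181, 2024.

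[18] C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artificial Intelligence* 308, 2022. arXiv:1904.12533.

[19] M. Maróti. Tree on top of Maltsev. Manuscript, 2011.

[20] M. Maróti, R. McKenzie. Existence theorems for weakly symmetric operations. *Algebra Universalis* 59, 2008.

[21] J. Pérez, M. Arenas, C. Gutierrez. nSPARQL: a navigational language for RDF. *Journal of Web Semantics* 8, 2010.
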